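# Stratification on Sets of Atoms and Infinite Programs with Exactly One Answer Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babovich, Erdem and Lifschitz generalized Fages' theorem by letting the level mapping in the definition of tightness depend on a set of atoms. We show that the same can be done with stratification. A normal program of any cardinality has exactly one answer set if, for every set $X$ of atoms, the rules whose bodies are true in $X$ form a locally stratified program. The well-founded model of such a program may leave every atom undefined. The result follows from an exact description of the normal programs all of whose subsets have exactly one answer set. In particular, it is enough to check the subsets with at most one rule per atom. We also express the number of answer sets for any finite normal program as a signed count of tight subsets.

## Introduction

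The subject of this note is the use of level mappings to prove that a logic program has exactly one answer set. All programs here are normal: rules have finite bodies, and there are no constraints and no classical negation. A program may have infinitely many rules, even with the same head, as happens when rules with function symbols are grounded.

Two classical theorems are stated in terms of level mappings. For a tight program, the answer sets are the closed and supported sets (Fages 1994). A locally stratified program (Apt, Blair, & Walker 1988; Przymusinski 1988) has exactly one answer set (Gelfond & Lifschitz 1988). Babovich, Erdem and Lifschitz (2000) showed that in the first theorem the level mapping may vary with the set under consideration, for finite and infinite programs alike. Is this true of the second theorem as well?

Call a program *stratified on* a set $X$ of atoms if its rules with bodies true in $X$ form a locally stratified program. This is how rules are selected in the later version of tightness on a set (Erdem & Lifschitz 2003). Consider, for instance, the program

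$$
\begin{array}{ll}
p_1\leftarrow \mathit{not}\ q_1, \qquad & q_1\leftarrow p_2,\ \mathit{not}\ p_3,\\
p_2\leftarrow \mathit{not}\ q_2, & q_2\leftarrow p_3,\ \mathit{not}\ p_1,\\
p_3\leftarrow \mathit{not}\ q_3, & q_3\leftarrow p_1,\ \mathit{not}\ p_2.
\end{array}
\tag{1}
$$

At most one body in the right column is true in any $X$. If it is the first, the atoms can be ordered as $q_2,q_3<p_2,p_3<q_1<p_1$, and the other cases are similar. So (1) is stratified on every set. Its only answer set is $\{p_1,p_2,p_3\}$.

We prove that every program stratified on every set has exactly one answer set. The usual proof, stratum by stratum, is not available: in (1), every atom depends on every other, and the well-founded model leaves all six undefined. For the same reason (1) is outside the scope of weak, effective and modular stratification (Przymusinska & Przymusinski 1990; Bidoit & Froidevaux 1991; Ross 1994), each of which guarantees a total well-founded model.

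The closest earlier results that we know concern finite Boolean networks. Shih and Dong (2005) proved that a network has a unique fixed point if its interaction graph at every state is acyclic. Richard (2015, Corollary 9) characterized the conjunctive networks all of whose subnetworks have a unique fixed point. In our terms, his result is about the completion of a finite program with one rule per atom, and program (1) is adapted from his Example 1. Cycles made harmless by contradictory bodies appear in (Richard & Ruet 2013). In logic programming, Magka, Krötzsch and Horrocks (2013) refine stratification by testing whether pairs of rules can actually interact.

The main difficulty for us lies in infinite programs, where finite subsets are a poor guide. The program

$$
p_n\leftarrow \mathit{not}\ q_n,\qquad q_n\leftarrow p_m\qquad(0\le n<m),
\tag{2}
$$

a form of Yablo's paradox (Yablo 1993), has no answer set, although its finite subsets are all stratified.

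We first state an exact criterion and derive the claim about stratification from it. Then the criterion is proved for finite programs by counting, and for countable programs by a limit construction. Finally, a top-down description of the answer set extends it to arbitrary programs.

## Generalized Stratification Theorem

A *rule* has the form
$$p\leftarrow q_1,\dots,q_m,\mathit{not}\ s_1,\dots,\mathit{not}\ s_n\qquad(m,n\ge0),$$
where $p$, $q_i$ and $s_j$ are atoms. For a set $R$ of rules, or a single rule, $\mathit{head}(R)$ is the set of its heads. The sets $\mathit{pos}(R)$ and $\mathit{neg}(R)$ consist of the atoms that occur in its bodies without and with $\mathit{not}$, respectively. A rule $r$ is *active* on $X$ if $\mathit{pos}(r)\subseteq X$ and $\mathit{neg}(r)\cap X=\emptyset$. Standard definitions are collected in the appendix.

A set $X$ is *well-supported* by a program $\Pi$ if $X=\mathit{head}(R)$ for some tight $R\subseteq\Pi$ whose rules are active on $X$. We use two facts from (Fages 1994):

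- $X$ is an answer set for $\Pi$ iff it is closed under and well-supported by $\Pi$.
- If $\Pi$ is tight, "well-supported" can be replaced here by "supported."

A *chain* is a finite or infinite sequence of rules, with repetitions allowed, in which the head of each rule after the first occurs in the body of its predecessor. A set $R$ of rules is

- *coherent* if $\mathit{pos}(R)\cap\mathit{neg}(R)=\emptyset$;
- *founded* if it is tight and $\mathit{pos}(R)\subseteq\mathit{head}(R)$;
- a *tangle* if it is coherent, is founded, and contains an infinite chain.

For instance, $\{p\leftarrow\mathit{not}\ p\}$ is a tangle. So is the part of (2) with $m=n+1$.

**Theorem.** *For any normal program $\Pi$, finite or infinite, the following conditions are equivalent:*

*(a) no subset of $\Pi$ is a tangle;*

*(b) every subset of $\Pi$ has exactly one answer set;*

*(c) every subset of $\Pi$ whose rules have distinct heads has exactly one answer set.*

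**Corollary 1.** *If a normal program is stratified on every set that is well-supported by it, then it has exactly one answer set. In particular, this holds if it is stratified on every set of atoms.*

To derive the corollary, suppose that the program contains a tangle $R$, and let $X=\mathit{pos}(R)$. All rules of $R$ are active on $X$, and those with heads in $X$ show that $X$ is well-supported. Hence $R$ is locally stratified. Along an infinite chain in $R$ the strata of the heads do not increase, so they are eventually constant. From then on the chain passes through positive bodies only, which is impossible in a tight set.

It would not be enough to require stratification on the models of the completion. Every program is stratified on every set $X$ closed under it: give level 1 to the elements of $X$ and level 0 to the other atoms.

We begin the proof with its easier half. A *derivation* of $p$ is a minimal founded set $\alpha$ of rules with $p\in\mathit{head}(\alpha)$. By minimality, its rules have distinct heads, and each can be reached from the rule for $p$ by a chain through positive bodies. By König's lemma it is finite. The definition of an answer set can be restated as follows: $X$ is an answer set for $\Pi$ iff

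$$
X=\{p:\ p\text{ has a derivation }\alpha\subseteq\Pi\text{ with }\mathit{neg}(\alpha)\cap X=\emptyset\}.
\tag{3}
$$

**Lemma 1.** *Every tangle has a subset with distinct heads that has either no answer set or two answer sets.*

**Proof:** Fix an infinite chain in the tangle. Keep one rule for each head, taking it from the chain when possible. The result $R$ is again a tangle, and each $p\in\mathit{head}(R)$ has exactly one derivation $\alpha_p\subseteq R$.

Form a graph on $\mathit{head}(R)\cap\mathit{neg}(R)$ with an edge from $p$ to $q$ when $q\in\mathit{neg}(\alpha_p)$. Its out-degrees are finite. Since $R$ is tight, an infinite chain in $R$ passes through negation infinitely often, so the graph has an infinite walk.

If the graph has a cycle, let $D$ be the vertex set of a shortest one. Otherwise the walk is a path without backward edges. In that case, start at its first vertex, jump repeatedly to the furthest out-neighbor on the path, and let $D$ be the set of visited vertices. In both cases each $p\in D$ has exactly one out-neighbor $p'$ in $D$.

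Let $\Gamma=\bigcup_{p\in D}\alpha_p$. The heads of $\alpha_p$ other than $p$ belong to $\mathit{pos}(R)$, so $\mathit{head}(\Gamma)\cap\mathit{neg}(R)=D$ by coherence. By (3), the map $X\mapsto X\cap D$ is a bijection between the answer sets for $\Gamma$ and the sets $Z\subseteq D$ such that
$$p\in Z\ \text{ iff }\ p'\notin Z\qquad(p\in D).$$
There are two such sets for an even cycle or an infinite path, and none for an odd cycle. ∎

## Counting Answer Sets

**Proposition 1.** *The number of answer sets for a finite normal program $\Pi$ is*
$$\sum_R(-1)^{|R|-|\mathit{pos}(R)|},$$
*where $R$ ranges over the tight subsets of $\Pi$ such that $\mathit{pos}(R)=\mathit{head}(R)\setminus\mathit{neg}(R)$.*

Take, for instance, the program
$$p\leftarrow\mathit{not}\ q,\qquad q\leftarrow\mathit{not}\ p,\qquad r\leftarrow r,\qquad p\leftarrow r$$
from (Babovich, Erdem, & Lifschitz 2000). The subsets that qualify are the empty set and the set of the first two rules. Each contributes 1, so there are two answer sets, although the completion has three models.

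The cancellation in the following lemma is similar to one used in network reliability by Satyanarayana and Prabhakar (1978).

**Lemma 2.** *If a finite program $A$ has a tight subset $R$ with $\mathit{head}(R)=S$, then the sum of $(-1)^{|R|}$ over all such subsets is $(-1)^{|S|}$.*

**Proof:** Use induction on $|S|$; the case $S=\emptyset$ is clear. Otherwise, take one such subset, and in it a rule $r$ whose head $p$ has the least level. Then $\mathit{pos}(r)\cap S=\emptyset$. So adding or removing $r$ does not affect the tightness of a set of rules with heads in $S$.

This operation pairs off, with opposite signs, the subsets in the sum that contain a rule for $p$ other than $r$. The remaining subsets are $\{r\}\cup R'$, where $R'\subseteq A$ is tight and $\mathit{head}(R')=S\setminus\{p\}$. At least one such $R'$ exists, and the induction hypothesis applies. ∎

**Proof of Proposition 1:** For a set $X$ of atoms of $\Pi$, let $A_X$ be the set of rules active on $X$. Let $t(X)$ be the sum of $(-1)^{|R|-|X|}$ over the tight $R\subseteq A_X$ with $X\subseteq\mathit{head}(R)$.

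If $X$ is not well-supported, this sum is empty. If $X$ is well-supported, then every $S$ with $X\subseteq S\subseteq\mathit{head}(A_X)$ is the set of heads of a tight subset of $A_X$, because the atoms in $S\setminus X$ are not in $\mathit{pos}(A_X)$. In that case Lemma 2 gives
$$t(X)=\sum_{X\subseteq S\subseteq\mathit{head}(A_X)}(-1)^{|S|-|X|},$$
which is 1 if $X$ is closed and 0 otherwise. Thus $\sum_X t(X)$ is the number of answer sets.

Now change the order of summation. A tight set $R$ contributes $(-1)^{|R|-|X|}$ for each $X$ with
$$\mathit{pos}(R)\subseteq X\subseteq\mathit{head}(R)\setminus\mathit{neg}(R).$$
These contributions add up to 0 unless the two bounds coincide. ∎

**Corollary 2.** *A finite program without tangles has exactly one answer set.*

Indeed, a nonempty $R$ in the sum is coherent and founded, and each of its heads occurs in one of its bodies. Being finite, it contains a cyclic chain, so it is a tangle. Only $R=\emptyset$ remains.

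## Countable Programs

**Proposition 2.** *A countable normal program without tangles has exactly one answer set.*

We first treat programs whose answer sets are described by a completion consisting of finite formulas.

**Lemma 3.** *Let $P$ be a countable tight program without tangles, with finitely many rules for each head. Then $P$ has exactly one answer set.*

**Proof:** For a finite set $Z$ of atoms, the rules with heads in $Z$ have an answer set by Corollary 2. It satisfies the completion formulas of $P$ for the atoms in $Z$. By compactness the completion of $P$ has a model, and by Fages' theorem this model is an answer set.

Suppose that $X$ and $Y$ are answer sets and $p\in X\setminus Y$. Fix $n\geq1$. Take $p$ and the finitely many atoms that occur in chains of at most $n$ rules beginning with a rule for $p$. Extend this set to the least $W$ that contains $\mathit{pos}(r)$ whenever it contains the head of a rule $r\in P$. By tightness and König's lemma, $W$ is finite.

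Let $P_W$ consist of the rules with heads in $W$, and let $B=\mathit{neg}(P_W)\setminus W$. Form $Q$ by adding to $P_W$ the rule $z\leftarrow\mathit{not}\ p$, where $z$ is a new atom, and the following rules for $b\in B$:
$$
\begin{array}{ll}
b\leftarrow & \text{if } b\in X\cap Y,\\
b\leftarrow\mathit{not}\ z & \text{if } b\in X\setminus Y,\\
b\leftarrow\mathit{not}\ p & \text{if } b\in Y\setminus X.
\end{array}
$$
The program $Q$ is finite and tight. Both $X\cap(W\cup B)$ and $(Y\cap(W\cup B))\cup\{z\}$ are closed under and supported by it. By Corollary 2, $Q$ contains a tangle $K$.

The set $K_n=K\cap P_W$ is coherent. It is founded because $\mathit{pos}(K)\subseteq W$. As a subset of $P$ it is not a tangle, so an infinite chain in $K$ uses added rules infinitely often. Within two steps after an added rule, the chain reaches a rule for $p$. The next added rule has its head in $B$, outside $W$. By the choice of $W$, it follows that $K_n$ contains a chain of $n$ rules beginning with a rule for $p$.

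There are finitely many possibilities for the $i$-th rule of such a chain. So we can pass to a subsequence of the values of $n$ along which each position of the chain, and the membership of each rule in $K_n$, are eventually constant. The limit of the sets $K_n$ is coherent and tight, and it contains an infinite chain. It is founded because each atom has only finitely many rules. So $P$ contains a tangle, a contradiction. ∎

Now let $\Pi=\{r_1,r_2,\dots\}$ be a countable program without tangles, and let $p_0,p_1,\dots$ be an infinite list of distinct atoms that includes those of $\Pi$. We approximate $\Pi$ by limiting the level that each atom may have.

A *bound* is an infinite sequence $h$ of nonnegative integers. Its term with index $n$ is written $h(p_n)$. Let $\lambda$ be a partial function from atoms to positive integers. If $r_i$ is active on the domain of $\lambda$, its *cost* is
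$$i+\sum_{q\in\mathit{pos}(r_i)}\lambda(q).$$
We say that $\lambda$ *fits* $h$ if, for every atom $p$, the value $\lambda(p)$ is the least cost not exceeding $h(p)$ of an active rule with head $p$, and is undefined when there is no such cost.

**Lemma 4.** *For every bound $h$, exactly one mapping $\lambda_h$ fits $h$. For every $h$ and $p$, all bounds $g$ that share a sufficiently long initial segment with $h$ satisfy $\lambda_g(p)=\lambda_h(p)$, where both sides may be undefined.*

**Proof:** We encode exact levels by new atoms, as in translations of programs into clauses (Janhunen 2004). Introduce atoms $p^c$ for $c\ge1$. Take a rule $r_i$ with head $p$, and positive integers $c_q$ for $q\in\mathit{pos}(r_i)$, such that $c=i+\sum_q c_q$ is at most $h(p)$. For each such choice, let $P_h$ contain the rule with head $p^c$ whose body consists of

- $q^{c_q}$ for $q\in\mathit{pos}(r_i)$,
- $\mathit{not}\ s^d$ for $s\in\mathit{neg}(r_i)$ and $1\le d\le h(s)$,
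- $\mathit{not}\ p^d$ for $1\le d<c$.

The program $P_h$ is tight, with superscripts as levels, and it has finitely many rules for each head.

A set supported by $P_h$ has the form $\{p^{\lambda(p)}:p\in\mathrm{dom}\,\lambda\}$ for a partial mapping $\lambda\le h$. Some rule for $p^c$ is active on a set of this form iff $c\le h(p)$, $c$ is the cost of an active rule of $\Pi$ with head $p$, and $\lambda(p)$ is undefined or at least $c$. Hence the closed and supported sets, which are the answer sets for $P_h$, correspond exactly to the mappings that fit $h$.

To apply Lemma 3, we check that $P_h$ has no tangles. Let $K\subseteq P_h$ be a tangle with an infinite chain $C$. Call an atom *relevant* if it is a head in $C$ or belongs to $\mathit{pos}(K)$. For each $p$ such that some $p^c$ is relevant, let $\mu(p)$ be the least such $c$. Choose a rule of $K$ with head $p^{\mu(p)}$, from $C$ if possible, and let $\rho_p$ be a rule of $\Pi$ from which it was obtained. We claim that the set $R$ of all $\rho_p$ is a tangle.

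If $q\in\mathit{pos}(\rho_p)$, then the corresponding atom $q^{c_q}$ is relevant. So $q\in\mathit{head}(R)$ and $\mu(q)\le c_q<\mu(p)$. Thus $R$ is founded. Furthermore, $c_q\le h(q)$, because $q^{c_q}\in\mathit{head}(K)$. If $q$ were in $\mathit{neg}(R)$, then $q^{c_q}$ would therefore be in $\mathit{neg}(K)$, contrary to the coherence of $K$. Thus $R$ is coherent.

Next, if some $p^e$ is a head in $C$, then the rule chosen for $p$ is in $C$. For otherwise $\mu(p)<e$ and $p^{\mu(p)}\in\mathit{pos}(K)$, whereas every rule for $p^e$ contains $\mathit{not}\ p^{\mu(p)}$. Now suppose that the rule chosen for $p$ is in $C$. Its body contains a head $q^e$ of $C$. By the minimality of $\mu(p)$, this atom does not come from the third group above. So $q$ occurs in the body of $\rho_p$, and the rule chosen for $q$ is in $C$ too. Repeating this step gives an infinite chain in $R$. This proves the claim and contradicts the assumption on $\Pi$.

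By Lemma 3, the completion of $P_h$ has exactly one model. By compactness, the truth values of $p^1,\dots,p^{h(p)}$ in that model follow from finitely many completion formulas. These formulas and the number $h(p)$ depend on finitely many terms of $h$. This proves the second assertion. ∎

Let
$$M(h)=\mathrm{dom}\,\lambda_h\ \cup\ \{p^{\lambda_h(p)}:p\in\mathrm{dom}\,\lambda_h\}.$$
Raising one term of a bound changes this set at most once. More precisely, let $h$ and $h'$ agree except at $p$, with $h(p)\le h'(p)$. Then

$$
p\in M(h)\ \text{ or }\ p\notin M(h')\quad\text{implies}\quad M(h)=M(h').
\tag{4}
$$

Indeed, in the first case $\lambda_h$ fits $h'$, and in the second case $\lambda_{h'}$ fits $h$.

We will let the terms of $h$ tend to infinity, each more slowly than all the later ones. The recursion that defines this limit is a form of bar recursion; compare the continuous update procedures of Avigad (2002).

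**Lemma 5.** *There is a set $M$ with the following property. For every atom $p$ and number $c$ there is $k\ge c$ such that $M$ satisfies every propositional formula that is true in all sets $M(h)$ with $h(p)=k$.*

**Proof:** Call a set $E$ of bounds *clopen* if, for each $h$, some initial segment of $h$ decides whether $h\in E$. Writing concatenation as juxtaposition, let $E/k=\{g:kg\in E\}$. Fix a nonprincipal ultrafilter $U$ on the nonnegative integers.

We define *large* clopen sets recursively. The set of all bounds is large, and the empty set is not. For any other clopen $E$,

$$
E\text{ is large}\quad\text{iff}\quad\{k:E/k\text{ is large}\}\in U.
\tag{5}
$$

This recursion is well founded. If $E,\ E/k_0,\ E/k_0/k_1,\dots$ never reached a base case, then no initial segment of $k_0k_1\dots$ would decide its membership in $E$. Note that (5) holds in the base cases too. By induction along the recursion, exactly one of a clopen set and its complement is large, and the intersection of two large sets is large. So the large sets form an ultrafilter in the algebra of clopen sets.

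For a finite sequence $\sigma$, let $M_\sigma$ consist of the atoms $a$ for which $\{g:a\in M(\sigma g)\}$ is large. These sets of bounds are clopen by Lemma 4. By induction on formulas, $M_\sigma$ satisfies $F$ iff $M(\sigma g)$ satisfies $F$ for a large set of $g$. By (5),

$$
a\in M_\sigma\quad\text{iff}\quad\{k:a\in M_{\sigma k}\}\in U.
\tag{6}
$$

Let $\sigma$ have length $n$, and let $k\le l$. If $p_n\in M_{\sigma k}$ or $p_n\notin M_{\sigma l}$, then (4) shows that $M(\sigma kg)=M(\sigma lg)$ for all $g$ in a large set. Hence $M_{\sigma k}=M_{\sigma l}$. So if $p_n$ belongs to some $M_{\sigma k}$, the sequence $M_{\sigma0},M_{\sigma1},\dots$ is constant from that point on. If it belongs to none, the whole sequence is constant. In both cases (6) gives
$$M_{\sigma k}=M_\sigma\quad\text{for all sufficiently large }k.$$

Let $M$ be the set $M_\sigma$ for the empty sequence. Given $p_n$ and $c$, apply the last equation $n+1$ times. We obtain a sequence $\sigma$ of length $n+1$, with last term $k\ge c$, such that $M_\sigma=M$. Every bound $\sigma g$ has the value $k$ at $p_n$, so $k$ is as required. ∎

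**Proof of Proposition 2:** *Existence.* Take $M$ from Lemma 5, and let $X$ consist of its atoms without superscripts. The formulas $p^c\to p$, and $\neg(p^c\wedge p^d)$ for $c\ne d$, are true in every $M(h)$. The formula $p\to p^1\vee\dots\vee p^k$ is true in $M(h)$ when $h(p)=k$. So $M$ determines a mapping $\lambda$ with domain $X$, where $\lambda(p)=c$ iff $p^c\in M$.

Let $F_{p,c}$ be the finite disjunction of the formulas
$$\bigwedge_{q\in\mathit{pos}(r_i)}q^{c_q}\ \wedge\bigwedge_{s\in\mathit{neg}(r_i)}\neg s$$
over the rules $r_i$ with head $p$ and the positive integers $c_q$ with $i+\sum_q c_q=c$. It says that $p$ has an active rule of cost $c$.

The formula $p^c\to F_{p,c}$ is true in every $M(h)$, and hence in $M$. So each $p\in X$ has a rule active on $X$ whose positive atoms have levels below $\lambda(p)$. Thus $X$ is well-supported. The formula $F_{p,c}\to p$ is true in $M(h)$ whenever $h(p)\ge c$, and hence in $M$. Thus $X$ is closed, and it is an answer set.

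*Uniqueness.* Let $X$ be an answer set. Each $p\in X$ has a finite proof tree built from rules active on $X$. Let $\lambda_X(p)$ be the least sum of rule numbers over the nodes of such a tree. Then $\lambda_X(p)$ is the least cost of an active rule for $p$, and atoms outside $X$ have no active rules. So $\lambda_X$ fits every bound that is at least $\lambda_X$ on $X$. Given two answer sets $X$ and $Y$, choose a bound that is large enough for both. By Lemma 4, $\lambda_X=\lambda_Y$, so $X=Y$. ∎

## Top-Down Evaluation

The answer set can also be described without limits. For a coherent derivation $\alpha\subseteq\Pi$, let $\Pi|\alpha$ consist of $\alpha$ and of the rules $r\in\Pi$ such that $\alpha\cup\{r\}$ is coherent and the head of $r$ is not in $\mathit{head}(\alpha)$. Say that a derivation $\alpha\subseteq\Pi$ *succeeds* in $\Pi$ if

- $\alpha$ is coherent, and
- no atom in $\mathit{neg}(\alpha)$ has a derivation that succeeds in $\Pi|\alpha$.

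This is negation as failure in which the subsidiary attempts may neither contradict the current derivation nor derive its atoms differently.

If $\Pi$ has no tangles, the recursion is well founded. An infinite descent would give programs $\Pi_0=\Pi$, $\Pi_{i+1}=\Pi_i|\alpha_i$, where $\alpha_i\subseteq\Pi_i$ is coherent and $\alpha_{i+1}$ derives an atom in $\mathit{neg}(\alpha_i)$. By construction, $\bigcup_i\alpha_i$ is coherent and its rules have distinct heads. A chain through positive bodies that starts in $\alpha_i$ therefore stays in $\alpha_i$, so the union is founded. It also contains an infinite chain, passing from each $\alpha_i$ to the next. It would thus be a tangle.

**Proposition 3.** *A normal program without tangles, of any cardinality, has exactly one answer set. This set consists of the atoms that have a succeeding derivation.*

**Lemma 6.** *Let $\Pi$ be a countable program without tangles, and let $X$ be its answer set. A derivation $\alpha\subseteq\Pi$ succeeds in $\Pi$ iff $\mathit{neg}(\alpha)\cap X=\emptyset$.*

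**Proof:** Use induction along the recursion. If $\mathit{neg}(\alpha)\cap X=\emptyset$, then all rules of $\alpha$ are active on $X$. So both conditions fail when $\alpha$ is incoherent.

Let $\alpha$ be coherent, and let $Y$ be the answer set for $\Pi|\alpha$. By the induction hypothesis and (3), $\alpha$ succeeds iff $\mathit{neg}(\alpha)\cap Y=\emptyset$. It remains to show that $X=Y$ if either set is disjoint from $\mathit{neg}(\alpha)$.

Call that set $Z$. The rules of $\alpha$ are active on $Z$, and $\mathit{head}(\alpha)\subseteq Z$. Each rule of $\Pi$ outside $\Pi|\alpha$ is inactive on $Z$ or has its head in $\mathit{head}(\alpha)$. So $Z$ is closed under both programs. In a tight set of active rules with heads $Z$, replace the rules whose heads are in $\mathit{head}(\alpha)$ by $\alpha$. The result is tight and is contained in $\Pi|\alpha$. So $Z$ is an answer set for both programs, and $X=Y$ by Proposition 2. ∎

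**Proof of Proposition 3:** Call a countable $\Gamma\subseteq\Pi$ *faithful* if a derivation contained in $\Gamma$ succeeds in $\Gamma$ exactly when it succeeds in $\Pi$.

Every countable subset extends to a faithful one. Consider each finite descent $\alpha_0,\dots,\alpha_k$, as above, that consists of coherent derivations from the subset. If $\alpha_k$ does not succeed in $\Pi_k$, add one derivation of an atom in $\mathit{neg}(\alpha_k)$ that succeeds in $\Pi_{k+1}$. Repeat this $\omega$ times, obtaining a countable set $\Gamma$. Since
$$\Gamma|\alpha_0|\cdots|\alpha_k=\Gamma\cap\Pi_{k+1},$$
induction along the recursion shows that $\Gamma$ is faithful.

Let $X$ be the set of atoms with a derivation that succeeds in $\Pi$, and let $\alpha\subseteq\Pi$ be any derivation. Take a faithful $\Gamma$ that contains $\alpha$ and a succeeding derivation of each atom in $\mathit{neg}(\alpha)\cap X$. By Lemma 6 and (3), the answer set for $\Gamma$ agrees with $X$ on $\mathit{neg}(\alpha)$. By Lemma 6 again, $\alpha$ succeeds iff $\mathit{neg}(\alpha)\cap X=\emptyset$. So $X$ satisfies (3) and is an answer set for $\Pi$.

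Suppose that another answer set $Y$ differs from $X$ at an atom $p$. Build a countable subset of $\Pi$ by processing $p$ and every atom that appears later, as follows. If the atom belongs to $X$, add a derivation of it whose negated atoms are outside $X$. Do the same for $Y$. The restrictions of $X$ and $Y$ to the processed atoms are different answer sets for this subset, contrary to Proposition 2. ∎

**Proof of the Theorem:** Condition (a) is inherited by subsets, so it implies (b) by Proposition 3. Clearly (b) implies (c). By Lemma 1, (c) implies (a). ∎

## Discussion

Stratification, like tightness, keeps its force when the level mapping is allowed to depend on a set of atoms. In the infinite case the proof of existence relies on uniqueness, through Lemma 4 and property (4), and this is not an accident. With "at least one" in place of "exactly one," condition (c) would not imply (b). Program (2) has no answer set, although each of its subsets with distinct heads has one, by the compactness argument in Lemma 3.

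Not every theorem about dependency graphs can be relativized in this way. A finite program in which no cycle has an odd number of negations has an answer set (Fages 1994). But Ruet (2017, Theorem A) constructed a conjunctive network with no fixed point and no negative cycle in its interaction graph at any state. Read as a program, it has no answer set, although the rules active on any one set contain no odd cycle.

Our condition is incomparable with totality of the well-founded model. Program (1) shows one half of this. For the other, the program $\{p\leftarrow,\ \ p\leftarrow\mathit{not}\ p\}$ has a total well-founded model and contains a tangle.

For finite programs, the absence of tangles is coNP-complete. A tangle can be verified in polynomial time. For hardness, given clauses $C_1,\dots,C_m$, take a fact for each variable, the rule $c_0\leftarrow\mathit{not}\ c_m$, and a rule $c_i\leftarrow c_{i-1},L$ for each literal $L$ of $C_i$, with $\neg$ written as $\mathit{not}$. An infinite chain must pass through all the atoms $c_i$. So a tangle exists iff one can choose a literal from each clause without contradiction.

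We do not know whether the answer set for a finite program without tangles can be found in polynomial time. Proposition 1 shows that it exists without constructing it, and top-down evaluation may examine exponentially many derivations.

## Appendix: Definitions

Let $\Pi$ be a normal program and $X$ a set of atoms. The set $X$ is *closed* under $\Pi$ if it contains the head of every rule of $\Pi$ active on $X$. It is *supported* by $\Pi$ if each of its elements is the head of such a rule.

To form the *reduct* $\Pi^X$, drop the rules $r$ with $\mathit{neg}(r)\cap X\ne\emptyset$ and erase the negated atoms from the other rules. The set $X$ is an *answer set* for $\Pi$ if it is the least set closed under $\Pi^X$.

The program $\Pi$ is *tight* if some function $\lambda$ from atoms to ordinals satisfies $\lambda(q)<\lambda(p)$ for every rule $r\in\Pi$ with head $p$ and every $q\in\mathit{pos}(r)$. Equivalently, no infinite chain in $\Pi$ passes through positive bodies only. It is *locally stratified* if some function $\lambda$ from atoms to ordinals satisfies, for every rule $r\in\Pi$ with head $p$, the inequalities $\lambda(q)\le\lambda(p)$ for $q\in\mathit{pos}(r)$ and $\lambda(s)<\lambda(p)$ for $s\in\mathit{neg}(r)$.

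Suppose that each atom is the head of finitely many rules. The *completion formula* for $p$ states that $p$ is equivalent to the disjunction of the bodies of its rules, each read as a conjunction of literals. The *completion* consists of these formulas for all atoms. Its models are the sets that are closed under and supported by $\Pi$.
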